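# A Poisson Limit for the Profile Likelihood and the Error of the One-Step Estimate in Two Monotone Semiparametric Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* We find the exact form of the nonsmoothness of the profile likelihood in the Cox model with current status data and in the partly linear isotonic model. We assume bounded continuous covariates, a smooth strictly increasing nuisance function and, in the Cox model, a nonzero coefficient. At distance $n^{-1/3}/\log n$ from the true parameter, the log-profile likelihood is asymptotically an analytic function plus half-quadratics attached to a Poisson process of hyperplanes with explicit intensity. For a nonrandom start at this distance, the difference between a one-step estimate and the maximum likelihood estimate has exact rate $n^{-4/3}/\log n$ and a compound Poisson limit. This holds for Taylor steps of every order from two on in the partly linear model, and from four on in the Cox model. Further derivatives therefore improve neither the rate nor the limit.

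*Key words and phrases:* Convergence Rate, Current Status Data, Isotonic Regression, $K$-Step Maximum Likelihood Estimate, Poisson Hyperplane Process, Profile Likelihood.

## 1. Introduction

Suppose that $n$ independent observations come from a model with a parameter $\theta\in\mathbb R^d$ and a nuisance function $\eta$. Let $pl_n(\theta)$ be the likelihood maximized over $\eta$, and let $\hat\theta_n$ be the maximum likelihood estimate (MLE). Cheng (2007) approximates $\hat\theta_n$ by the iteration
$$\hat\theta_n^{(k)}=\hat\theta_n^{(k-1)}+\Pi_n(\hat\theta_n^{(k-1)},t_n)^{-1}\Gamma_n(\hat\theta_n^{(k-1)},s_n).\tag{1.1}$$
Here $\Gamma_n$ and $-\Pi_n$ are the first and second forward difference quotients of $n^{-1}\log pl_n$, with step sizes $s_n$ and $t_n$.

When $\eta$ is estimable at rate $n^{-r}$, the expansion of Cheng and Kosorok (2008) leads him to the bound $O_P(n^{-3/4}\vee n^{-r-1/4})$ for $\hat\theta_n^{(k)}-\hat\theta_n$ after enough steps. He attributes part of the loss relative to parametric models to the lack of smoothness of $pl_n$. For $r=1/3$ and an $n^{1/3}$-consistent start, his bounds are $n^{-1/2}$ after one step and $n^{-7/12}$ thereafter. Cheng (2013) obtains the same rates and argues that the last cannot be improved without stronger assumptions. This raises two questions. How rough is the profile likelihood, and how much accuracy does its roughness cost?

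For smooth criteria, the distance between $K$-step and extremum estimates was studied by Robinson (1988) and Andrews (2002). Hong, Mahajan and Nekipelov (2015) study step sizes for numerical derivatives. In optimization it is well understood that a nonsmooth problem becomes smooth once the active constraints are identified; see Mangasarian (2002) and Lewis and Wylie (2019). Those results concern a fixed problem, whereas a monotone $\eta$ brings $n-1$ constraints whose activity is random. Meyer and Woodroofe (2000) and Groeneboom (2011) count the jumps of a single monotone fit. To our knowledge, no limit law has been given for the way these jumps change with $\theta$.

We answer both questions for two models with $r=1/3$, under conditions A1–A3 below. The jumps of the fit change on the scale
$$\delta_n=n^{-1/3}/\log n,$$
and the sets where they change converge to Poisson hyperplanes. For a nonrandom start on this scale, the hyperplanes cause an error of exact order $\delta_n/n$ in one step. This is far below $n^{-7/12}$, but Taylor steps of higher order do not remove it.

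The logarithm has a simple source. The fit has about $n^{1/3}$ long constant pieces. Next to each of them, a piece of $p$ observations appears or disappears at a rate proportional to $1/p$. The same harmonic sum counts the edges of the convex hull of a planar random walk (Baxter (1961)).

Section 2 gives the models and assumptions. Section 3 states the limit theorems, and section 4 evaluates them in the two models. All proofs are in section 5.

## 2. Background and Assumptions

### 2.1 Preliminary

We observe independent copies of $(Y,Z,T)$, with $Z\in\mathbb R^d$ and $T\in[0,1]$. One observation has log-likelihood $\ell(Y,\theta^TZ+\eta(T))$, where
$$\ell(y,x)=-\tfrac12(y-x)^2\qquad\text{or}\qquad \ell(y,x)=y\log(1-e^{-e^x})-(1-y)e^x .$$
The first is the partly linear isotonic model with standard normal errors (Huang (2002)). The second is the Cox model with current status data (Huang (1996)), where $T$ is the examination time, $Y$ the event indicator and $e^\eta$ the baseline cumulative hazard. We maximize over all nondecreasing $\eta$, with no bound imposed. By joint concavity, $\log pl_n$ is concave.

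Order the sample by $T$. The maximizer $\hat\eta_\theta$ divides $\{1,\dots,n\}$ into maximal intervals of constancy, called *blocks*. Its value on a block is the *level*, and an index after which it jumps is a *knot*. In the Cox model, an initial run of zeros and a final run of ones have infinite levels. These runs do not depend on $\theta$ and contribute nothing to the log-likelihood.

Let $F_n(\theta;\theta')$ be the log-likelihood at $\theta$, maximized over unrestricted levels on the blocks of $\hat\eta_{\theta'}$. It is concave and analytic in $\theta$, and $\log pl_n(\theta)=F_n(\theta;\theta)$.

Write $\ell',\ell''$ for derivatives in $x$. When no argument is shown, they are evaluated at the true value $(\theta_0,\eta_0)$. Let $E_t$ denote expectation given $T=t$, and put
$$\sigma^2(t)=E_t\ell'^2=-E_t\ell'',\qquad h(t)=\frac{E_t(\ell''Z)}{E_t\ell''},\qquad w=\ell''\{Z-h(T)\},$$
$$\Sigma(t)=\sigma^{-2}(t)E_t(ww^T)-\sigma^{-4}(t)E_t(w\ell')E_t(w\ell')^T .$$
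The efficient information is $\tilde I_0=-E[\ell''\{Z-h(T)\}\{Z-h(T)\}^T]$.

Let $W$ be two-sided Brownian motion and $\mathcal V(\alpha)=\arg\min_s\{W(s)+(s-\alpha)^2\}$. We use the following facts from Groeneboom (2011, section 1, Theorem 2.1 and Lemma 2.3). The process $\mathcal V$ is a pure jump process, $\mathcal V(\alpha)-\alpha$ is stationary, and the jump sizes have a density. The mean number of jumps per unit interval is $k_1\approx2.10848$.

### 2.2 Assumptions

**A1.** $T$ has a positive continuous density $f$ on $[0,1]$, and $\eta_0$ has a positive continuous derivative there.

**A2.** $Z$ is bounded. Given $T=t$, it has a bounded Lebesgue density $f_t$, and $f_t\le e^{C|t-t'|}f_{t'}$ for some $C$ and all $t,t'$.

**A3.** In the Cox model, $\theta_0\ne0$.

Under these conditions $\sigma$, $h$ and $\Sigma$ are Lipschitz, and $\tilde I_0$ is positive definite. So is $\Sigma(t)$, as checked in section 4.

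## 3. Main Results

We first describe the profile likelihood and then the one-step estimate. The results apply to both models.

### 3.1 Profile Likelihood

Define
$$\beta(t)=\Big\{\frac{f(t)\sigma^2(t)\eta_0'(t)^2}{4}\Big\}^{1/3},\qquad \mu_t(dg,dA)=\frac{dg}{\sqrt{2\pi}}\,N(0,\Sigma(t))(dA).$$
Let $\Xi$ be a Poisson process on $\mathbb R\times\mathbb R^d$ with intensity
$$\mu=\frac{4k_1}{3}\int_0^1\beta(t)\,\mu_t\,dt .$$
A point $(g,A)$ represents the hyperplane $\{u:g+A^Tu=0\}$. Let $\Xi(u)$ be the set of points whose hyperplanes separate $0$ from $u$. Its cardinality is Poisson with mean
$$\lambda(u)=\frac{4k_1}{3\pi}\int_0^1\beta(t)\{u^T\Sigma(t)u\}^{1/2}dt .$$

**Theorem 1.** *Assume A1–A3.*

(i) *For fixed $u$, the number of indices that are knots at exactly one of $\theta_0$ and $\theta_0+\delta_nu$ converges in distribution to a Poisson variable with mean $\lambda(u)$.*

(ii) *For $U>0$, the probability that the knots are the same throughout $\|\theta-\theta_0\|\le U\delta_n$ tends to $e^{-\lambda_*U}$, where $\lambda_*=\mu\{|g|\le\|A\|\}\in(0,\infty)$.*

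(iii) *In the topology of uniform convergence on compact sets,*
$$\frac{\log pl_n(\theta_0+\delta_nu)-F_n(\theta_0+\delta_nu;\theta_0)}{\delta_n^{2}}\ \Rightarrow\ \Psi(u)=-\frac12\sum_{(g,A)\in\Xi(u)}\operatorname{sign}(g)(g+A^Tu)^2 .$$

The limit $\Psi$ is continuously differentiable, and its Hessian jumps by $\pm AA^T$ across each hyperplane.

### 3.2 One-Step MLE

One may try to improve (1.1) by using exact derivatives, and more of them. For $m\ge2$, the *step of order $m$* maximizes the Taylor polynomial of degree $m$ of $\log pl_n$ at $\hat\theta_n^{(0)}$, over the ball of radius $n^{-1/4}$ around that point. Order two is Newton's step. The *step of order $\infty$* maximizes the whole analytic continuation $F_n(\cdot;\hat\theta_n^{(0)})$. In the next theorem these steps are well defined with probability tending to one.

**Theorem 2.** *Assume A1–A3, and let $\hat\theta_n^{(0)}=\theta_0+\delta_nu$ for a fixed $u\neq0$. Let $\hat\theta_n^{(1)}$ be any one of the following:*

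(a) *in the Cox model, a step of fixed order $4\le m\le\infty$;*

(b) *in the partly linear model, a step of fixed order $2\le m\le\infty$;*

(c) *in the partly linear model, the step (1.1) with $s_n=o(\delta_n/n)$ and $t_n=o(\delta_n)$.*

*Then*
$$n^{4/3}(\log n)\,(\hat\theta_n^{(1)}-\hat\theta_n)\ \Rightarrow\ -\tilde I_0^{-1}\sum_{(g,A)\in\Xi(u)}|g|A .\tag{3.1}$$
*The limit has an atom of mass $e^{-\lambda(u)}$ at zero and is otherwise absolutely continuous. In particular,*
$$\lim_{c\downarrow0}\lim_{n\to\infty}P\Big(\|\hat\theta_n^{(1)}-\hat\theta_n\|>\frac{c}{n^{4/3}\log n}\Big)=1-e^{-\lambda(u)} .\tag{3.2}$$
*For the step of order $\infty$, and throughout case* (b), *$P(\hat\theta_n^{(1)}=\hat\theta_n)\to e^{-\lambda(u)}$.*

Inside the critical scale, the iteration meets no hyperplane and behaves as in a parametric model.

**Corollary 1.** *Assume A1–A3. Let $\hat\theta_n^{(0)}$ be any $n^\psi$-consistent estimate with $1/3<\psi\le1/2$, and fix $K\ge1$. If $s_n$ and $t_n$ are $O(n^{-2^K\psi})$, then (1.1) satisfies $\hat\theta_n^{(K)}-\hat\theta_n=O_P(n^{-2^K\psi})$.*

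**Remark 1.** The lower bound (3.2) concerns the steps listed in Theorem 2 and a start that does not depend on the data. It is not a bound for all algorithms. Like Cheng (2007), we assume that $pl_n$ is evaluated exactly. His conditions cover many more models than the two treated here.

## 4. Examples

### 4.1 Cox regression with current status data

Put $\Lambda=\exp\{\theta_0^TZ+\eta_0(T)\}$ and $D=\Lambda^2/(e^\Lambda-1)$. Then $\sigma^2(t)=E_tD$ and $h(t)=E_t(DZ)/E_tD$.

If $u^T\Sigma(t)u=0$, then $u^Tw$ is a constant multiple of $\ell'$ given $T=t$. Since $\ell''=\ell'\neq0$ on $\{Y=0\}$, this makes $u^TZ$ constant, so $u=0$ by A2. Thus $\Sigma(t)$ is positive definite.

From a root-$n$ consistent start, Corollary 1 gives the rate $n^{-1}$ after one step of (1.1) and $n^{-2}$ after two. From $\theta_0+\delta_nu$, the proof of Theorem 2 gives $O_P(\delta_n^2)$ for the step of order two and $O_P(\delta_n^3)$ for order three. The improvement stops at order four.

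### 4.2 The partly linear isotonic model

Here $\sigma=1$, $h(t)=E_tZ$ and $\Sigma(t)=\operatorname{Var}(Z\mid T=t)$, which is positive definite by A2. The function $F_n(\cdot;\theta')$ is quadratic.

For instance, let $T$ be uniform, let $\eta_0(t)=t$, and let $Z$ be a scalar with unit variance that is independent of $T$. Then $\lambda(u)\approx0.564|u|$. Newton's step from $\theta_0+\delta_nu$ returns the MLE itself with limiting probability about $e^{-0.564|u|}$. The limit in (3.1) is symmetric, with variance $\frac83u^2\lambda(u)$.

## 5. Appendix

Put $L=\log n$, $N=\lfloor n^{2/3}\rfloor$ and $R=\lfloor NL^2\rfloor$. Let $0=T_0<T_1<\dots<T_n$ and $\eta_\nu=\eta_0(T_\nu)$. By Bernstein's inequality, with probability tending to one,
$$\Big|n\int_{T_i}^{T_k}f-(k-i)\Big|\le(k-i)^{1/2}L^2\quad\text{for all }i<k.\tag{5.1}$$
We condition on an arbitrary sequence of designs satisfying (5.1). The pairs $(Y_\nu,Z_\nu)$ are then independent, and
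$$c(k-i)-CL^4\le n(T_k-T_i)\le C(k-i+L^4).$$
Fix $U$ and let $\Theta_n=\{\|\theta-\theta_0\|\le U\delta_n\}$. Positive constants $c,C$ may depend on $U$ and on the bound $M$ below. After Lemma 2 they may also depend on $\epsilon$.

Define
$$\phi_\nu(\theta,a)=\ell'(Y_\nu,\theta^TZ_\nu+a),\qquad S_j(\theta,a)=\sum_{\nu\le j}\phi_\nu(\theta,a).$$
For an interval $B$ of indices, let $a_B(\theta)$ be the root of $\sum_B\phi_\nu(\theta,a)=0$. We omit $\theta$ when it equals $\theta_0$.

For bounded $\theta$ and $a$, we have $-C\le\ell''\le-c$, and each higher derivative is bounded. Also $E\phi_\nu(\eta_\nu)=0$. The variable $\phi_\nu(a)$ is either normal with unit variance or bounded, and it has a bounded density by A2 and A3.

The Kuhn–Tucker conditions give the usual characterization of the fit. An interval $(i,k]$ is a block with finite level $a$ if and only if $i$ and $k$ are the smallest and largest minimizers of $S_\cdot(\theta,a)$.

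The finite levels are $O_P(1)$ uniformly on $\Theta_n$. In the partly linear model, the extreme levels are averages of residuals from an end of the sample, so this follows from the strong law. In the Cox model, the lowest finite level $a$ belongs to a block starting at the first one. Its score equation bounds the proportion of ones in the block by $Ce^a$. Since $P(Y_\nu=1)\ge c$, the running proportions from the first one are bounded away from zero in probability. At the other end, the proportion of zeros is at most $Ce^{-a}$, and the same argument applies. At the cost of an arbitrarily small probability, we may therefore take all finite levels to lie in $[-M,M]$.

Let $G$ be the event that $|\sum_B(\zeta_\nu-E\zeta_\nu)|\le|B|^{1/2}L$ for every interval $B$, where $\zeta_\nu$ is $\ell'_\nu$, $\ell''_\nu$ or a coordinate of $\ell''_\nu\{Z_\nu-h(T_\nu)\}$. Sub-Gaussian tail bounds give $P(G^c)=O(n^{-10})$.

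Lemmas 1 and 2 show that changes of the knots come from a short interval next to a long one. Lemma 3 counts the long blocks. Lemmas 4–6 prove the Poisson limit, and Lemma 7 locates the MLE.

**Lemma 1.** *Let $(x_\nu,v_\nu)$, $\nu\le p$, be independent, with $v_\nu$ centered and uniformly bounded. Let the $x_\nu$ have uniformly bounded densities and $|Ex_\nu|\le\rho$, and let them be uniformly bounded or normal with unit variance. For $x_0\ge0$, say that the sequence survives if $\sum_{\nu\le s}x_\nu\ge-x_0-\rho s$ for all $s\le p$. Say that it survives backward if $-x_p,\dots,-x_1$ survives. Put $V_p=\sum v_\nu$ and $\kappa=(1+x_0)(1+\rho\sqrt p)$. Then, for every $\omega>0$,*
$$E[(1+\|V_p\|^2/p);\ \text{survival}]\le C\kappa/\sqrt p,\tag{5.2}$$
$$P\Big(\text{survival both ways},\ \big|\textstyle\sum x_\nu\big|\le\omega(\|V_p\|+\sqrt p)\Big)\le C\omega\kappa^2/p.\tag{5.3}$$

*Proof of Lemma 1:* Let $X_s=x_0+\sum_{\nu\le s}(x_\nu+\rho)$. Let $\tau$ be the first $s$ with $X_s<0$, and put $e_p=E(\tau\wedge p)$. The mean overshoot is bounded, so optional stopping gives
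$$E[X_p;\tau>p]\le x_0+C+2\rho e_p.$$
Increasing functions of independent variables are positively correlated (Harris (1960)). Hence the left side is at least $P(\tau>p)EX_p^+$. The variances are bounded below and the fourth central moments above, so $EX_p^+\ge c\sqrt p$.

Summing the resulting bounds on $P(\tau>s)$ gives $e_p\le C\sqrt p(1+x_0+\rho e_p)$. Thus $e_p\le C(1+x_0)\sqrt p$ while $\rho\sqrt p$ is below a small constant. Since $e_p/p$ is nonincreasing and at most one, $e_p\le C\kappa\sqrt p$ for all $p$. Now (5.2) follows from $P(\tau>p)\le e_p/p$ and $E\|V_{\tau\wedge p}\|^2\le Ce_p$.

A sum of $p$ independent variables with densities at most $C$ has density at most $C\sqrt{2/p}$ (Rudelson and Vershynin (2015), Theorem 1.2). This gives (5.3) for $p<4$. For $p\geq4$, cut the sequence into four nearly equal pieces, with $v$-sums $V^{(1)},\dots,V^{(4)}$. If $\|V^{(2)}\|\ge\|V^{(3)}\|$, the $x$-sum of the third piece must fall in an interval determined by the other pieces, of length
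$$C\omega(\sqrt p+\|V^{(1)}\|+\|V^{(2)}\|+\|V^{(4)}\|).$$
Integrate out the third piece, use $E\|V^{(2)}\|\le C\sqrt p$, and apply (5.2) to the two end pieces. The other case is symmetric. $\Box$

Call $i<j<k$ a *tie* if all three indices minimize $S_\cdot(\theta,a)$ for some $\theta\in\Theta_n$ and $|a|\le M$. For $0<\epsilon<1/4$, call a triple *regular* if $2R\le i$, $k\le n-2R$, and
$$n^\epsilon\le\min(j-i,k-j)\le Nn^{-\epsilon},\qquad \epsilon N\le\max(j-i,k-j)\le N/\epsilon .$$

**Lemma 2.** $\lim_{\epsilon\downarrow0}\limsup_nP(\text{some tie is not regular})=0$.

*Proof of Lemma 2:* Fix a triple. Put $p=j-i$, $q=k-j$, $l=p+q$, $N'=\min(N,k,n-i)$ and $\delta=U\delta_n$. Suppose that the triple is a tie at $(\theta,a)$. Round $a+(\theta-\theta_0)^Th(T_j)$ to a point $b\in\delta l^{-1/2}\mathbb Z$, and put
$$x_\nu=\phi_\nu(b),\qquad w_\nu=\ell''(Y_\nu,\theta_0^TZ_\nu+b)\{Z_\nu-h(T_j)\}.$$
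Taylor's formula gives
$$\phi_\nu(\theta,a)=x_\nu+(\theta-\theta_0)^Tw_\nu+O(\delta l^{-1/2}+\delta^2)=x_\nu+O(\delta).\tag{5.4}$$

We bound the probability for each fixed $b$. Let $\chi=\sqrt{N'}\max_{i<\nu\le k}|\eta_\nu-b|$. By (5.1), $l\le C(1+\chi)N'$. For $i-N'<\nu\le k+N'$, the means of $x_\nu$ and $w_\nu$ are $O((1+\chi)/\sqrt{N'})$.

Suppose that the maximum defining $\chi$ equals $\eta_k-b$. Then $Ex_\nu\ge(c\chi-C)/\sqrt{N'}$ on $J=(k-N',k]$. On the other hand, minimality of $k$ and (5.4) give $\sum_Jx_\nu\le C\sqrt{N'}$. Tilt the law by $\exp(-\sum_Jx_\nu/\sqrt{N'})$, whose expectation is at most $Ce^{-c\chi}$. The original probability is then at most $Ce^{-c\chi}$ times the tilted one. Tilting preserves independence and the distributional conditions of Lemma 1, and it changes the means by $O(1/\sqrt{N'})$. If the maximum equals $b-\eta_{i+1}$, use $J=(i,i+N']$ and the opposite tilt.

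Now take $x_0=0$ and $\rho=C(1+\chi)/\sqrt{N'}$, and let $v_\nu$ be $w_\nu$ centered under the tilted law. By (5.4), a tie implies four independent events:

- backward survival of the $i\wedge N'$ terms ending at $i$;
- survival of the $(n-k)\wedge N'$ terms after $k$;
- the event in (5.3) on each of $(i,j]$ and $(j,k]$, with $\omega=C\delta(1+\rho\sqrt l)$.

The exponential factor absorbs all powers of $1+\chi$. The probability for a fixed $b$ is therefore at most
$$\frac{C\delta^2e^{-c\chi}}{pq\,\{(1+i\wedge N')(1+(n-k)\wedge N')\}^{1/2}} .$$
As $b$ moves away from the minimizer of $\chi$, the values of $\chi$ have spacing $\delta\sqrt{N'/l}\le1$. They are all at least $cl/N-1$. Summing over $b$ gives
$$P((i,j,k)\text{ is a tie})\le\frac{C\delta_n\sqrt l\,e^{-cl/N}}{pq\,\{N'(1+i\wedge N')(1+(n-k)\wedge N')\}^{1/2}} .\tag{5.5}$$

If $i<N$ and $k\le n-N$, then $N'=N\wedge k$, and (5.5) is at most $C\delta_n/\{pq(1+i)\}$. These terms and their mirror images sum to $O(\delta_nL^3)$. Triples near both ends contribute an exponentially small amount.

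For the remaining triples, assume by symmetry that $p\le q$. Then (5.5) is at most $C\delta_nn^{-1}p^{-1}q^{-1/2}e^{-cq/N}$. The terms with $q\notin[\epsilon N,N/\epsilon]$ sum to $O(\sqrt\epsilon)$. Among the others, those with $p\notin[n^\epsilon,Nn^{-\epsilon}]$ sum to $O(\epsilon)+o(1)$. Those within $2R$ of an end sum to $O(R/n)$. $\Box$

Call an interval *long* if its length lies in $[\epsilon N,N/\epsilon]$.

**Lemma 3.** *There are functions $k_\epsilon(t)\uparrow k_1$ as $\epsilon\downarrow0$ such that, for every continuous $\varphi$,*
$$n^{-1/3}\sum_{(i,k]\ \rm long}\varphi(T_i)P((i,k]\text{ is a block at }\theta_0)\to\int_0^1\varphi k_\epsilon\beta\,dt .$$
*The expected proportion of indices outside long blocks tends to zero as $n\to\infty$ and then $\epsilon\downarrow0$.*

*Proof of Lemma 3:* We use the standard localization for monotone response models; compare Banerjee (2007). Let $T_{\nu_0}\to t\in(0,1)$ and $\sigma=\sigma(t)$. Put
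$$H=\{2nf(t)/(\sigma\eta_0'(t))\}^{2/3},\qquad a=\eta_{\nu_0}+2\alpha/(\sigma\sqrt H).$$
Expand $\phi_\nu$ about $\eta_\nu$. The invariance principle and (5.1) give
$$\frac{S_{\nu_0+\lfloor Hs\rfloor}(a)-S_{\nu_0}(a)}{\sigma\sqrt H}\Rightarrow W(s)+s^2-2\alpha s$$
locally uniformly in $(s,\alpha)$. For fixed $\alpha$ and $|s|\ge1$, the left side has mean at least $cs^2-C|s|$. Kolmogorov's inequality on dyadic ranges shows that its minimizers are tight. They are monotone in $\alpha$, so the tightness is uniform for bounded $\alpha$.

Almost surely, no $\alpha$ gives three minimizers in the limit. Indeed, enclose them in disjoint closed rational intervals. Equality of the first two minima determines $\alpha$, and the third minimum contains an independent normal increment.

Pass to an almost surely convergent version. Near a jump of $\mathcal V$, the discrete minimizers lie close to one of its two ends and move monotonically. Hence exactly one block converges to that jump, and all other blocks have vanishing rescaled length. This proves the second assertion.

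By stationarity, the left ends of the jumps have intensity $k_1$. The number of long blocks starting in $(\nu_0,\nu_0+H]$ is bounded. Its mean therefore converges to the intensity $k_\epsilon(t)$ of the jumps whose sizes lie in the corresponding range. Average over $\nu_0$, using dominated convergence and $nf(t)/H=n^{1/3}\beta(t)$. $\Box$

From now on put $\omega=n^{-1/3}L^3$ and $\omega'=n^{-\epsilon/3}$. Consider indices $N\le i_0<\dots<i_r\le n-N$ with $i_r-i_0\le2R$. They form a *near tie* with tolerances $\omega_1,\dots,\omega_r$ if, for some $a$ with $|a-\eta_{i_0}|\le\omega$,
$$|S_{i_s}(a)-S_{i_{s-1}}(a)|\le\omega_s(i_s-i_{s-1})^{1/2}\qquad(1\le s\le r),\tag{5.6}$$
$$S_\nu(a)\ge S_{i_s}(a)-L^5-\omega|\nu-i_s|\qquad(0\le s\le r,\ i_0-N\le\nu\le i_r+N).\tag{5.7}$$
A *quadruple* is a near tie with $r=3$ whose tolerances are $\omega,\omega,\omega'$ in some order.

**Lemma 4.** *The expected number of quadruples tends to zero. So does the expected number of pairs of near ties $(i,j,k)$, $(i',j',k')$ with all tolerances $\omega$ and $0\le i'-k\le6R$.*

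*Proof of Lemma 4:* Round $a$ to a grid of spacing $\omega R^{-1/2}$. There are $O(\sqrt R)$ grid points, and (5.6)–(5.7) change only by constant factors. Lemma 1 applies with $v_\nu=0$ and $\kappa\le L^C$. The two outer stretches together contribute $L^C/N$. A segment of length $p_s$ contributes $L^C\omega_s/p_s$. The expected number of quadruples is thus at most
$$L^Cn\sqrt R\,N^{-1}\omega^2\omega'\le L^Cn^{-\epsilon/3}.$$

For a pair there are two grids and four segments. Survival on disjoint stretches at the two ends of $(k,i']$ adds the factor $L^C/\{1+(i'-k)\wedge N\}$. The sum is at most $L^CnRN^{-1}\omega^4\le L^Cn^{-1/3}$. $\Box$

For a regular triple, let $B$ be the shorter and $B'$ the longer of $(i,j]$ and $(j,k]$. Now write $p=|B|$, $q=|B'|$, $\sigma=\sigma(T_j)$, $a(\theta)=a_{B'}(\theta)$ and $a=a(\theta_0)$. With $w_\nu=\ell''(Y_\nu,\theta_0^TZ_\nu+a)\{Z_\nu-h(T_j)\}$, define
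$$g=\pm\frac{\sum_B\phi_\nu(a)}{\delta_n\sigma\sqrt p},\qquad A=\pm\frac{\sum_Bw_\nu}{\sigma\sqrt p}.$$
The sign is $+$ when $B$ is on the right and $-$ otherwise.

We record some consequences of $G$. The score equation on $B'$ gives $|a-\eta_j|\le Cn^{-1/3}L$. For any $a'$ satisfying such a bound, any $\nu^*\in\{i,j,k\}$ and $s=|\nu-\nu^*|>R$,
$$S_\nu(a')-S_{\nu^*}(a')\ge cs^2/n-Csn^{-1/3}L-\sqrt sL>0.\tag{5.8}$$
Next, $\|\sum_Jw_\nu\|$ is at most $C|J|^{1/2}L$ for intervals $J\subset(i,k]$, and at most $C|J|^{1/2}L^3$ for $J\subset(i-2R,k+2R]$. Expanding the score equation on $B'$ yields
$$a(\theta)=a-(\theta-\theta_0)^Th(T_j)+O(\delta_nn^{-1/3}L)\quad\text{on }\Theta_n.$$
Hence, for all these intervals $J$,
$$\sum_J\{\phi_\nu(\theta,a(\theta))-\phi_\nu(a)\}=(\theta-\theta_0)^T\sum_Jw_\nu+O(|J|\delta_nn^{-1/3}L)=o(\omega)|J|^{1/2}.\tag{5.9}$$
In particular, uniformly for $\theta=\theta_0+\delta_nu\in\Theta_n$,
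$$\gamma_n(u):=\pm\frac{\sum_B\phi_\nu(\theta,a(\theta))}{\delta_n\sigma\sqrt p}=g+A^Tu+o(1).\tag{5.10}$$

Call an interval $J$ an *excursion* if $a_J$ is finite and all proper initial sums of $\phi_\nu(a_J)$ on $J$ are positive. Let $\mathcal M=\{(g,A):|g|\le U\|A\|+1\}$. For a regular triple, let $E_{ijk}$ be the event that:

- $|a-\eta_j|\le n^{-1/3}L^{3/2}$ and $(g,A)\in\mathcal M$;
- $B$ and $B'$ are excursions;
- $S_\nu(a)>S_i(a)$ for $i-R\le\nu<i$, and $S_\nu(a)>S_k(a)$ for $k<\nu\le k+R$.

The triple is *marked*, with mark $(g,A)$, if $E_{ijk}$ holds and no quadruple contains the triple.

**Lemma 5.** *On $G$, the following hold for large $n$.*

(a) *A regular tie that is contained in no quadruple is marked.*

(b) *A marked triple is a near tie with tolerances $\omega$. At $\theta_0$, either $(i,k]$ is a block or both $B$ and $B'$ are blocks.*

(c) *Distinct marked triples have disjoint spans $(i,k]$.*

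*Proof of Lemma 5:* (a) At a tie, $\gamma_n(u)=0$, so $(g,A)\in\mathcal M$ by (5.10). By (5.9),
$$S_\nu(a)\ge S_{\nu^*}(a)-o(\omega)|\nu-\nu^*|^{1/2}$$
for $\nu^*\in\{i,j,k\}$ and $i-2R\le\nu\le k+2R$. It follows that $|a_B-a|=o(\omega)p^{-1/2}$.

Suppose that an excursion condition or an outer condition fails at $\nu$. Let $\nu^*$ be the nearest of $i,j,k$. Then also $S_\nu(a)\le S_{\nu^*}(a)+o(\omega)|\nu-\nu^*|^{1/2}$. If $\nu$ divides a segment, the piece away from $\nu^*$ has at least half of the segment's length. Thus $i,j,k,\nu$ satisfy (5.6) with all tolerances $\omega$. They satisfy (5.7) because $\omega\sqrt R=O(L^4)$. They form a quadruple, which is a contradiction.

(b) On $G$ we have $\|A\|\le CL$, so
$$\Big|\sum_B\phi_\nu(a)\Big|\le Cn^{-1/3}\sqrt p .\tag{5.11}$$
Thus $|a_B-a|\le Cn^{-1/3}p^{-1/2}\le\Delta:=Cn^{-1/3-\epsilon/2}$, and $a_{(i,k]}$ lies between $a_B$ and $a$. Together with $E_{ijk}$ and (5.8), this shows that $i,j,k$ minimize $S_\cdot(a)$ up to $o(1)$. The first claim follows.

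The monotone fit to $(i,k]$ alone has blocks $B$ and $B'$ if their roots are in increasing order. Otherwise the two excursions pool into one block. The separate fit to $(0,i]$ lies below $a$, and the separate fit to $(k,n]$ lies above $a$. It remains to show that the three fits join in strictly increasing order.

If this fails on the left, the last block $(i_0,i]$ of the left fit has level within $\Delta$ of $a$. By (5.8), $i-i_0\le R$. Hence
$$|S_i(a)-S_{i_0}(a)|\le C\Delta(i-i_0)\le\omega'(i-i_0)^{1/2}.$$
Also $S_\nu(a)\ge S_{i_0}(a)-1-C\Delta|\nu-i_0|$ for all $\nu$. So $(i_0,i,j,k)$ is a quadruple, which is excluded. The right side is treated in the same way.

(c) By (b), two overlapping marked triples share a block and contain four indices in all. If their spans differ, the fourth index extends one of the triples by an adjacent block with level within $C\Delta$ of its $a$. This gives a quadruple as in (b).

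If the spans agree, let the middle indices be $j<j'$, and use the level of the common block. At this level (5.11) still holds for both triples. The two outer segments then have tolerance $\omega$, and $|S_{j'}-S_j|\le Cn^{-\epsilon/2}\le\omega'$. This is again a quadruple. $\Box$

**Lemma 6.** *The marks converge in distribution, as a finite point process on $\mathcal M$, to a Poisson process with intensity*
$$\mu^\epsilon=\Big(\frac43-4\epsilon\Big)\int_0^1k_\epsilon(t)\beta(t)\mu_t\,dt .$$

*Proof of Lemma 6:* We first record a comparison of designs. If $\sum(t_\nu-t_\nu')^2\le n^{-\epsilon}$, the corresponding laws of the $(Y_\nu,Z_\nu)$ satisfy
$$P(E)=(1+o(1))P'(E)+O(n^{-10})\tag{5.12}$$
uniformly over events $E$. Indeed, by A2, under either law the log-likelihood ratio is a sum of independent terms with sub-Gaussian constants $C|t_\nu-t'_\nu|$ and means $O((t_\nu-t'_\nu)^2)$. Its absolute value exceeds $n^{-\epsilon/4}$ with probability at most $2\exp(-cn^{\epsilon/2})$.

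Next we prove a local limit theorem. Let the observations in $B$ be i.i.d. with the law given $T=t$. Let $a$ be nonrandom with $|a-\eta_0(t)|\le n^{-1/3}L^{3/2}$. We claim that, uniformly in $t$, $a$ and regular $p$,
$$P((g,A)\in D)=\delta_n\{\mu_t(D)+o(1)\}\tag{5.13}$$
for each Borel set $D\subset\mathcal M$ with Lebesgue-null boundary.

We may pass to a subsequence on which $t$ converges. Since $\sqrt p\,|a-\eta_0(t)|\to0$, the vector $(\delta_ng,A)$ is asymptotically centered normal. The first coordinate of the limit has unit variance, and given that it is zero, the second has law $N(0,\Sigma(t))$.

Let $\varphi_n(s,\xi)$ be the characteristic function of $(\delta_ng,A)$, and fix $\xi$. For $|s|\le c\sqrt p$, Taylor expansion and nonsingularity of the covariance give $|\varphi_n|\le e^{-cs^2}$. For $|s|>c\sqrt p$, each of its $p$ factors has modulus at most $1-c'$, because $\phi_\nu(a)$ has bounded density and variance. By Plancherel's theorem, the squared modulus of one factor has integral $O(\sqrt p)$ in $s$. Therefore $\varphi_n(\cdot,\xi)$ converges in $L_1$. Fourier inversion gives, for every bounded interval $I$,
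$$\delta_n^{-1}E[e^{\mathrm i\xi^TA};\,g\in I]\to\frac{|I|}{\sqrt{2\pi}}\,e^{-\xi^T\Sigma(t)\xi/2}.$$
This proves (5.13) for bounded $D$. For the tail, split $B$ into halves. In the case where a given half contributes more to $A$ in norm, integrate out the other half, as in Lemma 1. This yields $P((g,A)\in\mathcal M,\|A\|>x)\le C\delta_n/x$ for $x\geq1$, and (5.13) follows.

The quantities $g$, $A$ and $a_B$ are invariant under cyclic shifts of $B$, and $a_B$ is finite when $(g,A)\in\mathcal M$. The terms $\phi_\nu(a_B)$ sum to zero. Almost surely no proper cyclic interval has sum zero, since that would give two independent sets of observations the same root. Exactly one of the $p$ shifts is therefore an excursion, namely the one starting after the minimal partial sum (Spitzer (1956)). Requiring $B$ to be an excursion thus divides (5.13) by $p$.

Return to $E_{ijk}$, and suppose that $B=(i,j]$; the other case is symmetric. Replace the design values in $B$ by $T_j$. Replace those in $(i-R,i]$ by those in $(j-R,j]$. The squared changes sum to $O(L^2n^{-2\epsilon})$, so (5.12) applies. Now condition on the observations outside $B$. Under the new law, the conditions not involving $B$ have the probability that $B'$ is a block under the original law, up to $O(n^{-10})$. This follows from (5.8). Consequently
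$$P(E_{ijk},(g,A)\in D)=\frac{\delta_n}{p}\{\mu_{T_j}(D)+o(1)\}\,P(B'\text{ is a block})+O(n^{-10}).\tag{5.14}$$
Each long block has two sides, and the sum of $1/p$ over regular $p$ is $(2/3-2\epsilon+o(1))L$. By Lemma 3, the sum of (5.14) over regular triples tends to $\mu^\epsilon(D)$. By Lemma 4, so does the expected number of marks in $D$.

We finish with Theorem 2 of Arratia, Goldstein and Gordon (1989). Suppose that each indicator in a finite family is independent of those outside its neighborhood. Then the family is within total variation distance $4(b_1+b_2)$ of independent Poisson variables with the same means. Here $b_1$ sums the products of means over neighboring pairs, including equal ones, and $b_2$ sums the means of products over distinct neighbors.

Apply this to the indicators that a triple is marked with its mark in one of finitely many disjoint sets $D$. Each depends only on observations within $3R$ of the span. A stretch of length $O(R)$ contains $O(L^2)$ long blocks, so (5.14) gives $b_1\to0$. Overlapping spans contribute at most $Cn^6P(G^c)$ to $b_2$, by Lemma 5(c). Disjoint spans contribute $o(1)$, by Lemmas 4 and 5(b). $\Box$

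*Proof of Theorem 1:* Take $U$ large enough for the values of $u$ considered. We work on the event that $G$ holds, all finite levels lie in $[-M,M]$, and every tie is marked. By Lemmas 2, 4 and 5, its probability is arbitrarily close to one if we take $M$ large, then $\epsilon$ small, then $n$ large.

The fit is continuous in $\theta$, so a knot persists under small changes of $\theta$. An index $j$ inside a block $(i,k]$ remains a non-knot if $S_j>S_i$ at the level of that block. Since $\Theta_n$ is connected, only the middle indices of ties can change status on it.

By Lemma 5, the ends of each marked span are therefore knots throughout $\Theta_n$, and its middle index is the only possible knot inside. That index is a knot exactly when $a_{(i,j]}(\theta)<a_{(j,k]}(\theta)$, that is, when $\gamma_n(u)>0$. Also $\mu^\epsilon\to\mu$ in total variation on $\mathcal M$. Parts (i) and (ii) now follow from (5.10) and Lemma 6.

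For a marked triple, let $D_n(\theta)$ be the gain in log-likelihood from giving $B$ and $B'$ separate levels. The marks are tight. On $G$, the sum of $\ell''$ over $B$ at the relevant arguments is $-p\sigma^2(1+o(1))$. Therefore
$$a_B(\theta)-a(\theta)=\pm\frac{\delta_n\{\gamma_n(u)+o_P(1)\}}{\sigma\sqrt p},\qquad a_{(i,k]}(\theta)-a(\theta)=O_P(\delta_n\sqrt p/q).$$
Since $p/q\to0$, expansion about the separate levels gives, uniformly on $\Theta_n$,
$$D_n(\theta)=\tfrac12\delta_n^2\{(g+A^Tu)^2+o_P(1)\}.\tag{5.15}$$
For $\theta'=\theta_0+\delta_nu'\in\Theta_n$ we have the identity
$$F_n(\theta;\theta')-F_n(\theta;\theta_0)=\sum_{\rm marked}\big[1\{\gamma_n(u')>0\}-1\{g>0\}\big]D_n(\theta).\tag{5.16}$$
Take $\theta'=\theta$. By (5.10) and (5.15), each term is, uniformly in $u$,
$$\tfrac12\delta_n^2\big[(g+A^Tu)_+^2-1\{g>0\}(g+A^Tu)^2+o_P(1)\big].$$
Lemma 6 and the continuous mapping theorem give (iii). $\Box$

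**Lemma 7.** *Uniformly in $\theta,\theta'\in\Theta_n$, we have $n^{-1}\nabla^2F_n(\theta;\theta')\to-\tilde I_0$ in probability, and each higher derivative in $\theta$ is $O_P(n)$. With probability tending to one, $\hat\theta_n$ is unique and maximizes $F_n(\cdot;\theta_0)$. Moreover $\hat\theta_n-\theta_0=O_P(n^{-1/2})$.*

*Proof of Lemma 7:* By implicit differentiation, a block $B$ with bounded level contributes $O(|B|)$ to each derivative of order at least two. By the preceding proof, the partitions on $\Theta_n$ differ on only $O_P(N)$ indices. It therefore suffices to find the Hessian at $\theta=\theta'=\theta_0$.

There a block contributes $\sum_B\ell''_\nu(Z_\nu-\bar Z_B)(Z_\nu-\bar Z_B)^T$, where $\ell''_\nu$ is taken at the fit and $\bar Z_B$ is the $\ell''$-weighted mean. On $G$, the level minus $\eta_\nu$ and $\bar Z_B-h(T_\nu)$ tend to zero uniformly over long blocks. Lemma 3 and the law of large numbers give the limit $-\tilde I_0$.

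For the gradient, discard the $O_P(1)$ indices with infinite level. Put $\Delta_\nu=\hat\eta_{\theta_0}(T_\nu)-\eta_\nu$ and $N_\nu=\min(\nu,n+1-\nu,N)$. If $\nu$ lies in the block $(i,k]$ with level $a$, then $S_{\nu+N_\nu-1}(a)\ge S_i(a)$ and $S_{\nu-N_\nu}(a)\ge S_k(a)$. On $G$, these imply $|\Delta_\nu|\le CLN_\nu^{-1/2}$.

Following Huang (1996), put $h_\nu=h(T_\nu)$ and $\tilde h_\nu=h\circ\eta_0^{-1}(\hat\eta_{\theta_0}(T_\nu))$, where $h\circ\eta_0^{-1}$ is extended continuously by constants. Since $\tilde h_\nu$ is constant on blocks, it can be subtracted from $Z_\nu$ in the gradient. Thus
$$\nabla F_n(\theta_0;\theta_0)=\sum\ell'_\nu(Z_\nu-h_\nu)+\sum\ell'_\nu(h_\nu-\tilde h_\nu)+\sum\ell''_\nu(Z_\nu-h_\nu)\Delta_\nu+O\Big(\sum\Delta_\nu^2\Big).$$
The sequences $\Delta_\nu$ and $h_\nu-\tilde h_\nu$ are $O(LN_\nu^{-1/2})$ and have bounded variation. Summation by parts on stretches of length $N$ bounds the two middle sums by $O(n^{1/3}L^2)$ on $G$. The last term has the same bound, so the gradient is $O_P(\sqrt n)$.

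Hence $F_n(\cdot;\theta_0)$ has a strict maximum at a point $\theta_0+O_P(n^{-1/2})$. By Theorem 1(ii), it equals $\log pl_n$ near that point with probability tending to one. Concavity identifies the point as the unique MLE. $\Box$

*Proof of Theorem 2:* Take $U>\|u\|$. We first differentiate the gain $D_n$. By the score equations, $\nabla D_n(\theta)$ is the sum over $(i,k]$ of $Z_\nu-h(T_j)$ times the difference of $\phi_\nu$ at the separate and the pooled level. Use the level differences displayed before (5.15). The part over $B'$ is
$$O_P(\delta_n\sqrt p/q)\,O(\sqrt qL)=o_P(\delta_n).$$
The part over $B$ is $\{a_B(\theta)-a_{(i,k]}(\theta)\}\{\sum_Bw_\nu+O_P(p\delta_n)\}$. Since $\hat\theta_n=\theta_0+o_P(\delta_n)$, we obtain
$$\nabla D_n(\hat\theta_n)=\delta_n\{gA+o_P(1)\}.$$

By Lemma 7 and (5.16),
$$\delta_n^{-1}\nabla F_n(\hat\theta_n;\hat\theta_n^{(0)})\Rightarrow-\sum_{\Xi(u)}|g|A .$$
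Let $\tilde\theta_n$ maximize $F_n(\cdot;\hat\theta_n^{(0)})$. The Hessian limit in Lemma 7 and concavity give (3.1) for $\tilde\theta_n$, which is the step of order $\infty$.

Almost surely no limiting hyperplane passes through $u$. With probability tending to one, $\log pl_n$ therefore equals $F_n(\cdot;\hat\theta_n^{(0)})$ on any prescribed $o(\delta_n)$-neighborhood of the start.

The Taylor polynomial of degree $m$ has Hessian $-n\{\tilde I_0+o_P(1)\}$ on the ball of radius $n^{-1/4}$. Its gradient at $\tilde\theta_n$ is $O_P(n\delta_n^m)$. The step of order $m$ is thus $\tilde\theta_n+O_P(\delta_n^m)$. Since $\delta_n^4=o(\delta_n/n)$, case (a) follows.

In the partly linear model $F_n$ is quadratic, so every step in case (b) equals $\tilde\theta_n$ with probability tending to one. In case (c), the second difference is exact and the first has error $O_P(s_n)$. The step is then $\tilde\theta_n+o_P(\delta_n/n)$.

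The limit is a Poisson sum of vectors with a density, which gives its atom and (3.2). If the knots at the start are those at $\theta_0$, then $\tilde\theta_n=\hat\theta_n$ on the event of Lemma 7. Theorem 1(i) therefore gives $\liminf P(\tilde\theta_n=\hat\theta_n)\ge e^{-\lambda(u)}$. The portmanteau theorem gives the matching upper bound. $\Box$

*Proof of Corollary 1:* By Theorem 1(ii), with probability tending to one, $\log pl_n=F_n(\cdot;\theta_0)$ on any given ball about $\theta_0$ of radius $o_P(\delta_n)$. Put $e_k=\|\hat\theta_n^{(k)}-\hat\theta_n\|$. If $e_{k-1}=o_P(\delta_n)$, Lemma 7 and Taylor's formula give
$$e_k=O_P(e_{k-1}^2+|t_n|e_{k-1}+|s_n|).$$
Induction from $e_0=O_P(n^{-\psi})$ completes the proof. $\Box$

## References

Andrews, D. W. K. (2002). Equivalence of the higher order asymptotic efficiency of $k$-step and extremum statistics. *Econometric Theory* **18** 1040–1085.

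Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Annals of Probability* **17** 9–25.

Banerjee, M. (2007). Likelihood based inference for monotone response models. *Annals of Statistics* **35** 931–956.

Baxter, G. (1961). A combinatorial lemma for complex numbers. *Annals of Mathematical Statistics* **32** 901–904.

Cheng, G. (2007). Convergence rate of $K$-step maximum likelihood estimate in semiparametric models. arXiv:0708.3041.

Cheng, G. (2013). How many iterations are sufficient for efficient semiparametric estimation? *Scandinavian Journal of Statistics* **40** 592–618. Cited from arXiv:1009.2111.

Cheng, G. and Kosorok, M. R. (2008). General frequentist properties of the posterior profile distribution. *Annals of Statistics* **36** 1819–1853.

Groeneboom, P. (2011). Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electronic Journal of Probability* **16** 2234–2258. Cited from arXiv:1011.0028.

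Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* **56** 13–20.

Hong, H., Mahajan, A. and Nekipelov, D. (2015). Extremum estimation and numerical derivatives. *Journal of Econometrics* **188** 250–263.

Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. *Annals of Statistics* **24** 540–568.

Huang, J. (2002). A note on estimating a partly linear model under monotonicity constraints. *Journal of Statistical Planning and Inference* **107** 343–351.

Lewis, A. S. and Wylie, C. (2019). Active-set Newton methods and partial smoothness. arXiv:1902.00724.

Mangasarian, O. L. (2002). A finite Newton method for classification. *Optimization Methods and Software* **17** 913–929.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Annals of Statistics* **28** 1083–1104.

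Robinson, P. M. (1988). The stochastic difference between econometric statistics. *Econometrica* **56** 531–548.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices* **2015** 9594–9617.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society* **82** 323–339.
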